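# The Critical Dimension of the Wilks Phenomenon in Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized likelihood ratio (GLR) tests based on backfitting are known to obey the univariate Wilks law when pairs of covariates have smooth joint densities. We ask how closely the covariates can be tied together before this fails. We assume Lipschitz, positive marginal densities on compact intervals, smooth components, and undersmoothing bandwidths in fixed ratios, but nothing about the joint law. For symmetrized local polynomial smoothers, the Wilks phenomenon holds for the significance tests of all components if and only if, in each pair of covariates, two independent observations lie within distance $r$ with probability $o(r^{3/2})$. For every design, the asymptotic size is at most the nominal level. Both results extend to ordinary local polynomial smoothers when the backfitting equations are stable and the equivalent kernel has Fourier transform in $[0,1)$ away from the origin. For other kernels, under stability, the condition remains sufficient, and its exponent is sharp for polynomial degree at least one. The proofs rest on finite-sample inequalities for the degrees of freedom lost in backfitting.

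*KEY WORDS:* Additive models, backfitting, concurvity, correlation dimension, generalized likelihood ratio, Wilks phenomenon.

# 1 INTRODUCTION

Consider a random sample from the additive model

$$Y_i=\alpha+\sum_{d=1}^D m_d(X_{di})+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

with $D\ge2$ fixed. Fan and Jiang (2005) tested $m_D=0$ by comparing the residual sums of squares of two backfits. They found that their GLR statistic has the null distribution obtained by Fan, Zhang and Zhang (2001) for a single covariate. This distribution ignores the nuisance functions, and it also ignores the dependence among the covariates. The second property cannot hold without limit, since one covariate might duplicate another. Where is the limit?

Existing theory stops well short of this question. Fan and Jiang (2005) assume Lipschitz joint densities for all pairs of covariates. So does Chatla (2022), who extended their result to the simplified smooth backfitting of Huang and Yu (2019). Mammen and Sperlich (2022) study related tests based on smooth backfitting. For estimation, Wahl (2014) obtains an oracle property from an angle condition and a Hilbert–Schmidt condition, which amounts to square integrability of a joint density. Kankanala and Zinde-Walsh (2022) allow singular regressors in a kernel test of a parametric model, where no nonparametric nuisance component is fitted. We know of no necessary and sufficient condition on the design for the Wilks phenomenon in (1.1).

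The answer involves the correlation integral of Grassberger and Procaccia (1983),

$$\Gamma_{dd'}(r)=P(|X_{d1}-X_{d2}|\le r,\ |X_{d'1}-X_{d'2}|\le r),\qquad \Gamma(r)=\max_{d\ne d'}\Gamma_{dd'}(r).$$

If $\Gamma_{dd'}(r)\asymp r^\kappa$, the pair has correlation dimension $\kappa$. A bounded joint density gives $\kappa=2$, and identical covariates give $\kappa=1$. For the smoothers and bandwidths specified below, we prove that the Wilks phenomenon holds exactly when

$$\Gamma(r)=o(r^{3/2})\quad\text{as } r\to0.\tag{1.2}$$

Roughly, two smoothers with bandwidth $h$ share $h^{-2}\Gamma(h)$ degrees of freedom, while the GLR statistic fluctuates on the scale $h^{-1/2}$. The work lies in showing that backfitting loses no more than the shared amount, even under exact concurvity, and that it cannot avoid the loss.

Condition (1.2) concerns fine structure rather than strength of dependence. It holds for some singular designs and for some designs with maximal correlation one. It fails for some designs with arbitrarily small maximal correlation. It also fails for a Brownian covariate paired with time.

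Section 2 describes the estimators, Section 3 gives the results, and Section 4 treats examples. Section 5 discusses what remains open. Conditions and proofs are in the appendices.

# 2 BACKFITTING ESTIMATORS

We use a kernel $K$, a polynomial degree $p\ge0$ and a common bandwidth $h$. Bandwidths in fixed ratios are covered by rescaling the covariates. Let $X_d$ have density $f_d$ on the interval $\Omega_d$. Put $K_h=h^{-1}K(\cdot/h)$, $u(z)=(1,z,\dots,z^p)^T$ and $\Xi=\int uu^TK$.

The *ordinary smoother* $H_d$, used by Fan and Jiang (2005), maps a response vector to its local polynomial fit at $X_{d1},\dots,X_{dn}$. Its equivalent kernel is $L(z)=e_1^T\Xi^{-1}u(z)K(z)$.

The *symmetrized smoother* of Huang and Chen (2008), used by Huang and Yu (2019) and Chatla (2022), is

$$H_d=\int_{\Omega_d}\mathbf K_x^{1/2}P_x\mathbf K_x^{1/2}\,dx,\qquad \mathbf K_x=\mathrm{diag}\Big\{K_h(X_{di}-x)\Big/\int_{\Omega_d}K_h(X_{di}-y)\,dy\Big\}.$$

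Here $P_x$ is the orthogonal projection onto $\{\mathbf K_x^{1/2}(q(X_{di}))_{i\le n}:\deg q\le p\}$. Since $\int\mathbf K_x\,dx=I$, this matrix is symmetric with eigenvalues in $[0,1]$. Its equivalent kernel is

$$L(z)=\int K(v)K(v+z)\,u(v)^T\Xi^{-1}u(v+z)\,dv.$$

For either smoother, let $J=\mathbf 1\mathbf 1^T/n$ and $S_d=(I-J)H_d$. The backfitting equations are

$$\hat{\mathbf m}_d=S_d\Big(\mathbf Y-\sum_{d'\ne d}\hat{\mathbf m}_{d'}\Big),\qquad d=1,\dots,D.\tag{2.1}$$

Their coefficient matrix $M$ has diagonal blocks $I$ and off-diagonal blocks $M_{dd'}=S_d$. Write $\sum_d\hat{\mathbf m}_d=W\mathbf Y$, and let $W_0$ be the analogue of $W$ without the $D$th covariate. For symmetric smoothers with eigenvalues in $[0,1]$, the matrix $W$ is always well defined (Buja, Hastie and Tibshirani 1989; see also Appendix II).

Let $\|\cdot\|$ and $\|\cdot\|_F$ be the spectral and Frobenius norms, and put $\hat L(t)=\int e^{itz}L(z)\,dz$. Besides Condition (A) in Appendix I, we use two conditions.

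**Condition (B).** $\|M^{-1}\|=O_p(1)$, for the full model and for each model with one covariate deleted.

**Condition (C).** $0\le\hat L(t)<1$ for all $t\neq0$.

We distinguish two cases.

- **Case I:** the symmetrized smoother.
- **Case II:** the ordinary smoother, with Condition (B).

Condition (C) is automatic in Case I. There $\hat L(t)$ is the squared $L^2(K)$ norm of the projection of $v\mapsto e^{itv}$ onto polynomials of degree at most $p$. In Case II it holds, for example, for local linear fitting with the triangular kernel, but not with the Epanechnikov kernel.

For $D=2$, Condition (B) follows from the existence condition $\limsup_n\|S_1S_2\|<1$ of Fan and Jiang (2005), taken in the spectral norm. It does not require a joint density.

**Proposition 2.1** *Under Condition (A), there is $\rho_0>0$, depending only on $K,p,D$ and the marginal densities, such that Condition (B) holds for either smoother whenever all pairwise maximal correlations are at most $\rho_0$.*

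Any design can be brought into this class by mixing it with the product of its marginals. Such mixing does not change the order of $\Gamma$.

# 3 GENERALIZED LIKELIHOOD RATIO TESTS

## 3.1 The GLR Test

For testing $H_0:m_D=0$, let

$$\mathrm{RSS}_0=\|(I-J-W_0)\mathbf Y\|^2,\qquad \mathrm{RSS}_1=\|(I-J-W)\mathbf Y\|^2,\qquad \lambda_n=\frac n2\log\frac{\mathrm{RSS}_0}{\mathrm{RSS}_1}.$$

Define

$$\mu_n=\frac{|\Omega_D|}{h}\Big\{L(0)-\frac12L*L(0)\Big\},\qquad \sigma_n^2=\frac{2|\Omega_D|}{h}\Big\|L-\frac12L*L\Big\|_2^2,\qquad T_n=\frac{\lambda_n-\mu_n}{\sigma_n}.$$

We say that *the Wilks phenomenon holds* if $T_n\xrightarrow{\mathcal L}\mathcal N(0,1)$ under $H_0$. This is the meaning of $r_K\lambda_n\overset a\sim\chi^2_{r_K\mu_n}$ with $r_K=2\mu_n/\sigma_n^2$. The tests for the other components are defined by relabelling.

Put $\phi(W)=W+W^T-W^TW$ and $\mathrm{df}(W)=\mathrm{tr}\,\phi(W)$, and let

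$$Q=\phi(W)-\phi(W_0),\qquad F=\phi(S_D).$$

Since $WJ=JW=0$, and likewise for $W_0$, we have $\mathrm{RSS}_0-\mathrm{RSS}_1=\mathbf Y^TQ\mathbf Y$. An oracle who knew the nuisance functions would obtain $\varepsilon^TF\varepsilon$ under $H_0$. The number of degrees of freedom lost in backfitting is

$$\delta_n=\mathrm{tr}(F-Q)=\mathrm{df}(W_0)+\mathrm{df}(S_D)-\mathrm{df}(W).$$

## 3.2 Finite-Sample Inequalities

The first theorem is deterministic and applies to every design. It also covers smoothing splines. Matrix inequalities are in the positive semidefinite order.

**Theorem 3.1** *Let $S_1,\dots,S_D$ be any symmetric matrices with eigenvalues in $[0,1]$, and put $\tau=\mathrm{tr}(W_0S_D)$.*

*(a) For every $k$, the $k$th largest eigenvalue of $Q$ is at most that of $F$. Hence, for independent $\mathcal N(0,\sigma^2)$ errors, $\varepsilon^TQ\varepsilon$ is stochastically no larger than $\varepsilon^TF\varepsilon$.*

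*(b) We have $\|Q-F\|_F\le16\sqrt\tau$ and*

$$2\,\mathrm{tr}\{S_D(I-S_D)^2W_0\}+2\,\mathrm{tr}\{W_0(I-W_0)^2S_D\}\ \le\ \delta_n\ \le\ 6\tau .$$

*(c) We have $S_d\le W_0$ for $d<D$, and $\tau\le4\sum_{d\ne d'}\mathrm{tr}(S_dS_{d'})$.*

**Remark 3.1** Adding up the degrees of freedom of the individual smoothers is a familiar approximation (Buja et al. 1989; Hastie and Tibshirani 1990). The bare inequality $\delta_n\ge0$ also follows from the trace inequality of Rotfel'd (1969) for concave functions. Theorem 3.1 adds stochastic domination and two-sided bounds on the loss, with no restriction on concurvity.

## 3.3 Asymptotic Null Distribution

**Theorem 3.2** *Assume Conditions (A) and (C), in Case I or II. Then, under $H_0$,*

$$T_n=Z_n-\{1+o_p(1)\}\frac{\delta_n}{2\sigma_n}+o_p(1),$$

*where $Z_n\xrightarrow{\mathcal L}\mathcal N(0,1)$ and $\delta_n\ge-o_p(\sigma_n)$. In particular, $\limsup_nP(T_n>z)\le P\{\mathcal N(0,1)>z\}$ for every $z$.*

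The Wilks calibration can therefore err only on the conservative side. Our main theorem says when it is exact.

**Theorem 3.3** *Assume Conditions (A) and (C), in Case I or II.*

*(a) The Wilks phenomenon holds for each of the $D$ hypotheses $m_d=0$ if and only if $\Gamma(r)=o(r^{3/2})$. When $D=2$, it holds for either one of the two hypotheses if and only if this condition holds.*

*(b) Let $D=2$ and $\Gamma(r)\asymp r^\kappa$ with $\kappa\le3/2$. Then $c\,h^{\kappa-2}\le\delta_n=O_p(h^{\kappa-2})$, where the lower bound holds with probability tending to one for some $c>0$. If $\kappa<3/2$, then $T_n\to-\infty$ in probability under $H_0$, so the size of the test tends to zero.*

The equivalence in (a) holds for each fixed choice of bandwidth sequence, nuisance functions and error law allowed by Condition (A).

## 3.4 General Kernels

The next theorem drops Condition (C). It thus includes local linear fitting with the Epanechnikov kernel.

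**Theorem 3.4** *Assume Condition (A) and $H_0$.*

*(a) In Case I or II, if $\Gamma(r)=o(r)$, then $T_n+\delta_n/(2\sigma_n)\xrightarrow{\mathcal L}\mathcal N(0,1)$. If $\Gamma(r)=o(r^{3/2})$, then the Wilks phenomenon holds.*

*(b) Let $D=2$, $p\ge1$ and $nh^3\to\infty$. Let $X_1$ be uniform on $[0,1]$ and $X_2=X_1+\zeta \pmod 1$, where $\zeta$ is independent of $X_1$ and has density $1+2\rho\sum_{k\ge1}k^{-1/4}\cos2\pi kz$. For either smoother and all sufficiently small $\rho>0$, Condition (B) holds and $\Gamma(r)=O(r^{3/2})$. However, $T_n\xrightarrow{\mathcal L}\mathcal N(-b,1)$, where*

$$b=\frac{3\rho^2}{\sqrt\pi\,\|L-\frac12L*L\|_2}\int_0^\infty t^{-1/2}\hat L(t)^2\{1-\hat L(t)\}^2\,dt>0.$$

**Remark 3.2** The loss $\delta_n$ can be computed from the covariates. Part (a) therefore repairs the test when the correlation dimension exceeds one: replace $\mu_n$ by $\mu_n-\delta_n/2$.

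# 4 EXAMPLES

We take $D=2$ and Case I, and assume Condition (A). We use the following consequence of the Cauchy–Schwarz inequality: if $N$ squares of side $r$ carry total mass $w$, then $\Gamma(r)\ge w^2/N$.

**Example 1 (unbounded densities).** Suppose that there is a joint density $f\in L^{3/2}$. Let $f^r(x)$ be its average over the square of side $2r$ centered at $x$. The marginals are bounded, so $f^r\le C/r$. For every $A>0$, Hölder's inequality gives

$$r^{-3/2}\Gamma(r)=4r^{1/2}\int ff^r\le4Ar^{1/2}+C\|f1(f>A)\|_{3/2}\|f\|_{3/2}^{1/2}.$$

Letting $r\to0$ and then $A\to\infty$ yields (1.2). This includes the uniform law on $[0,\frac12]^2\cup[\frac12,1]^2$, whose maximal correlation is one. The same truncation shows that $\Gamma(r)=o(r)$ for every joint density, so the correction in Remark 3.2 applies to all of them.

**Example 2 (ties).** If $P(X_1=X_2)>0$, then $\Gamma(r)\asymp r$. However rare the ties are, the size of the test tends to zero.

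**Example 3 (correlated digits).** Let $X_1$ and $X_2$ have fair binary digits, independent across positions and with correlation $\rho$ within each position. Both marginals are uniform, and the joint law is singular if $\rho\ne0$. Two observations fall in the same dyadic square of side $2^{-k}$ with probability $\{(1+\rho^2)/4\}^k$. Hence $\kappa=2-\log_2(1+\rho^2)$, and the Wilks phenomenon holds if and only if

$$|\rho|<(\sqrt2-1)^{1/2}\approx0.644.$$

**Example 4 (a time trend and a Brownian covariate).** Fix a Brownian path $B$ and let $\psi(x)=\int_0^11(B_t\le x)\,dt$. Take $X_1$ uniform on $[0,1]$ and $X_2=\psi(B_{X_1})$, which is also uniform. Brownian local time is bounded, so $\psi$ is Lipschitz.

The oscillations of $B$ over $1/r$ consecutive intervals of length $r$ have expected sum $Cr^{-1/2}$. By Fatou's lemma, almost surely the design is covered by $O(r^{-3/2})$ squares of side $r$ along some sequence $r\to0$. Thus (1.2), and with it the Wilks phenomenon, fails for almost every path.

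# 5 DISCUSSION

The threshold is an effect of shrinkage. For projection smoothers, such as regression splines, the lower bound in Theorem 3.1(b) vanishes. The loss $\delta_n$ is then just the dimension of the intersection of the ranges of $W_0$ and $S_D$.

Our results have three limits.

- When $\hat L$ changes sign, we prove that (1.2) is sufficient and that its exponent is sharp, but not that it is necessary for every design.
- For $D\ge3$, the necessity statement concerns the $D$ tests together.
- Our bandwidth range is narrower than those stated by Fan and Jiang (2005) and Chatla (2022). The condition $nh^{2p+5/2}\to0$ makes the smoothing bias $o_p(\sigma_n)$ for all the designs considered. We have not treated bandwidths of different orders.

# APPENDIX I: Condition (A)

1. $K$ is a symmetric Lipschitz probability density with support $[-1,1]$.
2. The covariate vectors are independent and identically distributed, with a law not depending on $n$. Each $f_d$ is Lipschitz and bounded away from zero on the compact interval $\Omega_d$, and vanishes outside it.
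3. $h=h_n\to0$, $h_{n+1}/h_n\to1$, $nh^2/\log n\to\infty$ and $nh^{2p+5/2}\to0$.
4. Each $m_d$ has a bounded $(p+1)$th derivative.
5. The errors are independent and identically distributed, and independent of the covariates. They have mean zero, variance $\sigma^2>0$ and a finite fourth moment.

# APPENDIX II: PROOFS

We first prove Theorem 3.1, on which the lemmas depend.

**Proof of Theorem 3.1.** Put $\Phi=(S_1^{1/2},\dots,S_D^{1/2})$ and $N=\Phi^T\Phi-\mathrm{diag}(S_1,\dots,S_D)$. Substituting $\hat{\mathbf m}_d=S_d^{1/2}a_d$ turns (2.1) into $(I+N)a=\Phi^T\mathbf Y$. Since $I+N\ge\Phi^T\Phi$, this system is solvable and

$$W=\Phi(I+N)^+\Phi^T.$$

Replacing each $S_d$ by $\theta S_d$ gives $\Phi(\theta^{-1}I+N)^{-1}\Phi^T$, which tends to $W$ as $\theta\uparrow1$. The same holds for $W_0$. We may therefore assume that all eigenvalues lie in $[0,1)$.

Let $A_d=S_d(I-S_d)^{-1}$, $A=\sum_{d<D}A_d$, $B=A_D$ and $S=S_D$. As in Buja et al. (1989), (2.1) says that $\hat{\mathbf m}_d=A_d(I-W)\mathbf Y$. Hence

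$$U\equiv I-W_0=(I+A)^{-1},\quad V\equiv I-S=(I+B)^{-1},\quad R\equiv I-W=(I+A+B)^{-1}.$$

In this notation, $Q=U^2-R^2$ and $F=I-V^2$.

(a) With $T=I+UB$ we have $R=T^{-1}U$, so

$$Q=U\{I-(TT^T)^{-1}\}U.$$

Let $b_k$ be the $k$th largest eigenvalue of $B$. Since $\|U\|\le1$, Weyl's inequality shows that the $k$th largest singular value of $T$ is at most $1+b_k$. The $k$th eigenvalue of the matrix in braces is thus at most $1-(1+b_k)^{-2}$. This number is nonnegative and is the $k$th eigenvalue of $F$. By the Courant–Fischer theorem, conjugation by the contraction $U$ preserves the bound. Diagonalizing the two quadratic forms gives the stochastic order.

(b) We have $I-U^2=A(U+U^2)$, and similarly for $V$ and $R$. Therefore $\delta_n=\delta_A+\delta_B$, where

$$\delta_A=\mathrm{tr}\{A(U+U^2-R-R^2)\}$$

and $\delta_B$ is obtained by interchanging $(A,U,W_0)$ with $(B,V,S)$. Put $\Delta=U-R$, so that $0\le\Delta\le I$. Expanding $R^2$ and using $AU=W_0\le A$ gives

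$$\delta_A=\mathrm{tr}\{A(\Delta-\Delta^2)\}+2\,\mathrm{tr}(W_0\Delta),\qquad 2\,\mathrm{tr}(W_0\Delta)\le\delta_A\le3\,\mathrm{tr}(A\Delta).$$

With $\Psi=W_0^{1/2}S^{1/2}$, the Woodbury formula reads

$$\Delta=US^{1/2}(I-\Psi^T\Psi)^{-1}S^{1/2}U\ \ge\ USU.\tag{A.1}$$

Thus $\delta_A\ge2\,\mathrm{tr}(W_0U^2S)$. Since $\Psi\Psi^T\le W_0=I-U$, (A.1) also gives

$$\mathrm{tr}(A\Delta)=\mathrm{tr}\{U\,\Psi\Psi^T(I-\Psi\Psi^T)^{-1}\}\le\mathrm{tr}(\Psi\Psi^T)=\tau.$$

Adding the corresponding bounds for $\delta_B$ proves the inequalities for $\delta_n$.

Next, $S^{1/2}U^2S^{1/2}\le S^{1/2}US^{1/2}=I-\Psi^T\Psi-V$. By (A.1),

$$\mathrm{tr}\,\Delta\le n-\mathrm{tr}\{V(I-\Psi^T\Psi)^{-1}\}\le\mathrm{tr}\,S.$$

The matrix $\Delta-USU$ therefore lies between $0$ and $I$ and has trace at most $\mathrm{tr}\{S(I-U^2)\}\le2\tau$. Also $\|W_0S\|_F^2\le\tau$, so $\|USU-S\|_F\le2\sqrt\tau$. Hence $\|\Delta-S\|_F\le(2+\sqrt2)\sqrt\tau$. The identity

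$$Q-F=U(\Delta-S)+(\Delta-S)U-W_0S-SW_0-(\Delta^2-S^2)$$

now gives $\|Q-F\|_F\le16\sqrt\tau$.

(c) The first claim follows from $U\le(I+A_d)^{-1}$. For the second, define $\Phi_0$ and $N_0$ from the first $D-1$ smoothers. Split $W_0=\Phi_0(I+N_0)^{-1}\Phi_0^T$ into two positive semidefinite parts, according to whether the eigenvalues of $N_0$ exceed $-1/2$.

The first part is at most $2\Phi_0\Phi_0^T=2\sum_{d<D}S_d$. The second is at most $I$, and its rank is at most

$$4\,\mathrm{tr}N_0^2=4\sum_{d\ne d';\ d,d'<D}\mathrm{tr}(S_dS_{d'}).$$

Multiplying by $S_D$ and taking traces completes the proof. ∎

From now on Condition (A) is in force. Constants $C,c>0$ may change from line to line. Bounds on random quantities by such constants hold with probability tending to one.

Write $E\approx E'$ if $\|E-E'\|=O_p(1)$ and $E-E'$ is the sum of a matrix of rank $o_p(h^{-1/2})$ and a matrix of Frobenius norm $o_p(1)$. This relation is preserved by sums, transposition and multiplication by matrices of norm $O_p(1)$. If $E\approx0$, then $\|E\|_F=o_p(h^{-1/4})$. In addition, $\mathrm{tr}(EG)=o_p(h^{-1/2})$ whenever $\|G\|=O_p(1)$ and $\|G\|_F=O_p(h^{-1/2})$.

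Let $\Lambda,\Lambda'$ denote even, Lipschitz, compactly supported functions. Their Fourier transforms are integrable. Define

$$G_d[\Lambda]_{ij}=\frac{\Lambda_h(X_{di}-X_{dj})}{n\{f_d(X_{di})f_d(X_{dj})\}^{1/2}},\qquad (\bar S_d)_{ij}=\frac1n+\frac1{nh}\Big(1-\frac{|X_{di}-X_{dj}|}{3h}\Big)_+ .$$

The matrix $\bar S_d$ is positive semidefinite. Let $\nu_{dd'}$ be the law of $(X_d,X_{d'})$ weighted by $\{f_d(x_d)f_{d'}(x_{d'})\}^{-1/2}$.

**Lemma 1** *For either smoother, the following hold.*

*(i) $|(S_d)_{ij}|\le C(\bar S_d)_{ij}$. The matrices $H_d$, $S_d$, $\bar S_d$ and $G_d[\Lambda]$ have spectral norm at most $C$ and Frobenius norm at most $Ch^{-1/2}$.*

*(ii) $S_d\approx G_d[L]$ and $G_d[\Lambda]G_d[\Lambda']\approx G_d[\Lambda*\Lambda']$.*

*(iii) Up to errors $o_p(h^{-1/2})$, $\mathrm{tr}\,S_d=|\Omega_d|L(0)/h$ and $\mathrm{tr}(G_d[\Lambda]G_d[\Lambda'])=|\Omega_d|\Lambda*\Lambda'(0)/h$.*

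*(iv) For $d\ne d'$,*

$$\mathrm{tr}(G_d[\Lambda]G_{d'}[\Lambda'])=\frac1{4\pi^2}\int\hat\Lambda(h\xi_1)\hat\Lambda'(h\xi_2)|\hat\nu_{dd'}(\xi)|^2\,d\xi+o_p(1).$$

**Proof.** Put $\eta_n=h+\{\log n/(nh)\}^{1/2}$, so that $\eta_n^2/h\to0$. Call a point *interior* if it is farther than $Ch$ from the endpoints of $\Omega_d$.

Bernstein's inequality on a fine grid gives the following facts uniformly. Every interval of length $h$ contains at most $Cnh$ observations. The local moment matrices are uniformly positive definite, and they equal $f_d(x)\Xi+O(\eta_n)$ at interior $x$. Finally, at interior $x$,

$$\frac hn\sum_k\frac{\Lambda_h(x-X_{dk})\Lambda'_h(X_{dk}-y)}{f_d(X_{dk})}=\Lambda*\Lambda'\Big(\frac{x-y}h\Big)+O(\eta_n).$$

It follows that $H_d-G_d[L]$ and $G_d[\Lambda]G_d[\Lambda']-G_d[\Lambda*\Lambda']$ have entries $(nh)^{-1}e(X_{di},X_{dj})$, where $e$ has three properties:

- it is bounded by $C$ and is $C/h$-Lipschitz in each argument;
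- it vanishes unless $|x-y|\le Ch$ or both points are within $Ch$ of the endpoints;
- it is $O(\eta_n)$ at interior $x$.

Any such matrix $E$ satisfies $E\approx0$. Indeed, its absolute row and column sums are bounded, and its interior rows have squared Frobenius norm $O(\eta_n^2/h)$. In the remaining rows, round $X_{dj}$ to a grid of mesh $h^{5/4}$. This gives a matrix of rank $O(h^{-1/4})$, with Frobenius error $O(h^{1/4})$. Moreover, $\mathrm{tr}\,E=O(1+\eta_n/h)=o(h^{-1/2})$.

The matrix $JH_d$ has rank one and entries $O(1/n)$. Also $n^{-1}\sum_i1/f_d(X_{di})=|\Omega_d|+O_p(n^{-1/2})$. These facts give (i)–(iii).

The trace in (iv) is a V-statistic whose kernel is bounded by $Ch^{-2}1(|X_{di}-X_{dj}|\le Ch)$. Its diagonal terms contribute $O\{(nh^2)^{-1}\}$, and its variance is $O(n^{-1}h^{-2}+n^{-2}h^{-3})$. By Fourier inversion, the mean of the kernel is the displayed expression, which is $O(1/h)$. ∎

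Put $\mathcal N=M-I$ and $\mathcal I=(I,\dots,I)$, and let $\mathcal S$ stack the $S_d$ vertically. When $M$ is invertible,

$$W=\mathcal IM^{-1}\mathcal S=\sum_dS_d-\mathcal I\mathcal NM^{-1}\mathcal S.\tag{A.2}$$

**Lemma 2** *In Case I or II, $|\delta_n|+\|Q-F\|_F^2=O_p\{1+h^{-2}\Gamma(3h)\}$.*

**Proof.** Let $\omega=\sum_{d\ne d'}\mathrm{tr}(\bar S_d\bar S_{d'})$. Then $E\omega\le C\{1+h^{-2}\Gamma(3h)\}$. Case I follows from Theorem 3.1 and Lemma 1(i).

In Case II, call a product of at most six matrices $S_d$ or $S_d^T$ *mixed* if it involves two different indices. It is dominated entrywise by a constant times the corresponding product of the $\bar S_d$. Read cyclically, that product changes index at least twice. At each change it contains a factor $\bar S_d^{1/2}\bar S_{d'}^{1/2}$ of squared Frobenius norm at most $\omega$. A mixed product therefore has trace $O_p(\omega)$ and Frobenius norm $O_p(\sqrt\omega)$.

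Now insert $M^{-1}=I-\mathcal N+\mathcal N^2-\mathcal N^2M^{-1}\mathcal N$ into $W=\mathcal IM^{-1}\mathcal S$. The blocks of $\mathcal N^2$ and of $\mathcal N\mathcal S$ are sums of mixed products. So $W-\sum_dS_d$ is a signed sum of mixed products of length two or three, plus a remainder with nuclear norm $O_p(\omega)$ and Frobenius norm $O_p(\sqrt\omega)$.

Consequently $\phi(W)-\sum_d\phi(S_d)$ has trace $O_p(\omega)$ and Frobenius norm $O_p(\sqrt\omega)$. The same holds for $\phi(W_0)-\sum_{d<D}\phi(S_d)$. The difference of these two matrices is $Q-F$. ∎

**Lemma 3** *In Case I or II, under $H_0$, there is $Z_n\xrightarrow{\mathcal L}\mathcal N(0,1)$ such that*

$$T_n=Z_n-\delta_n/(2\sigma_n)+O_p(\|Q-F\|_F/\sigma_n)+o_p(1).$$

**Proof.** We first bound the bias. Let $\mathbf m_d=(m_d(X_{di}))_{i\le n}$, $\mathbf m=\sum_d\mathbf m_d$ and $\mathbf m_d^c=(I-J)\mathbf m_d$.

In Case I, $0\le I-W\le I-S_d$. By Taylor's theorem,

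$$\|(I-W)\mathbf m_d^c\|^2\le\mathbf m_d^T(I-H_d)\mathbf m_d=\int\|(I-P_x)\mathbf K_x^{1/2}\mathbf m_d\|^2dx\le Cnh^{2p+2}.$$

In Case II, backfitting the vector $\mathbf m$ estimates $(\mathbf m_d^c)_d$ with error $M^{-1}\big((I-J)(H_d-I)\mathbf m_d\big)_d$. Its squared norm is $O_p(nh^{2p+2})$, because $H_d$ reproduces polynomials of degree $p$. In both cases, therefore, $\|(I-J-W)\mathbf m\|^2=o_p(h^{-1/2})$. Under $H_0$ the same holds for $W_0$. The cross terms with $\varepsilon$ are $o_p(h^{-1/4})$, by their conditional variances.

Next, $|\mathrm{df}(W)|+\|\phi(W)\|_F^2=O_p(1/h)$, and likewise for $W_0$. In Case I this follows by repeated use of $\delta_n\ge0$, and in Case II from (A.2). A quadratic form $\varepsilon^TE\varepsilon$ has conditional variance at most $C\|E\|_F^2$. Hence

$$\mathrm{RSS}_1=n\sigma^2\{1+o_p(h)\},\qquad \mathrm{RSS}_0-\mathrm{RSS}_1=\varepsilon^TQ\varepsilon+o_p(h^{-1/2})=O_p(1/h).$$

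Since $nh^2\to\infty$, expanding the logarithm gives

$$\lambda_n=\frac{\varepsilon^TQ\varepsilon}{2\sigma^2}+o_p(\sigma_n)=\frac{\varepsilon^TF\varepsilon}{2\sigma^2}-\frac{\delta_n}2+O_p(\|Q-F\|_F)+o_p(\sigma_n).$$

By Lemma 1, $\mathrm{tr}F=2\mu_n+o_p(\sigma_n)$, $\|F\|_F^2=2\sigma_n^2\{1+o_p(1)\}$, $\|F\|\le C$ and $\sum_iF_{ii}^2\le C/(nh^2)$. We apply the central limit theorem of de Jong (1987) in the following form. A quadratic form with zero diagonal, in independent and identically distributed centered variables with finite fourth moment, is asymptotically normal if the ratio of its spectral norm to its Frobenius norm tends to zero. Conditioning on the design, we obtain

$$Z_n\equiv\sigma_n^{-1}\{\varepsilon^TF\varepsilon/(2\sigma^2)-\mu_n\}\xrightarrow{\mathcal L}\mathcal N(0,1).\qquad∎$$

A tilde will mark quantities computed from matrices $\tilde S_d$ in place of $S_d$.

**Lemma 4** *Assume Condition (B) and let $\tilde S_d\approx S_d$. Suppose that the backfitting equations for the $\tilde S_d$, with and without the $D$th covariate, are nonsingular, and that $\|\tilde W\|+\|\tilde W_0\|=O_p(1)$. Then*

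$$\delta_n=\tilde\delta_n+o_p(\sigma_n),\qquad\|Q-F\|_F=\|\tilde Q-\tilde F\|_F+o_p(\sigma_n).\tag{A.3}$$

**Proof.** Pass from $S_d$ to $\tilde S_d$ in two steps, beginning with the perturbation of Frobenius norm $o_p(1)$. By Condition (B), this changes each of $\mathcal N$, $M^{-1}$, $\mathcal S$ and $W$ by $o_p(1)$ in Frobenius norm. The matrices $\mathcal N$, $\mathcal S$ and $W$ have Frobenius norm $O_p(h^{-1/2})$. By (A.2), the matrix $\phi(W)-\sum_d\phi(S_d)$ changes by $o_p(h^{-1/2})$ in trace and by $o_p(1)$ in Frobenius norm.

The second perturbation has rank $o_p(h^{-1/2})$. By the resolvent identity, it changes $W$, and hence $\phi(W)-\sum_d\phi(S_d)$, by a matrix of rank $o_p(h^{-1/2})$. This change has norm $O_p(1)$, since the matrices before and after it do. Repeating the argument for $W_0$ and subtracting proves (A.3). ∎

**Lemma 5** *Under Condition (C), in Case I or II, there are symmetric matrices $\tilde S_d\approx G_d[L]$ with eigenvalues in $[0,1]$ such that (A.3) holds for the test of each component.*

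**Proof.** In Case I take $\tilde S_d=S_d$. In Case II, $G_d[L]$ is the Gram matrix of the functions $n^{-1/2}g_i\in L^2(\mathbb R)$, where

$$g_i(t)=\big[\hat L(ht)/\{2\pi f_d(X_{di})\}\big]^{1/2}\exp(\mathrm i\,tX_{di}).$$

Its nonzero eigenvalues $\ell_k$ are those of the operator $\mathcal T=n^{-1}\sum_ig_i\otimes g_i$. Plancherel's theorem and $\hat L\le1$ give $E\mathcal T\le I$. Therefore

$$E\sum_k(\ell_k-1)_+^2\le E\|\mathcal T-E\mathcal T\|_F^2\le n^{-1}E\|g_1\|^4=O\{(nh^2)^{-1}\}.$$

Obtain $\tilde S_d$ by capping the eigenvalues of $G_d[L]$ at $1-1/n$. The change has Frobenius norm $o_p(1)$. By the proof of Theorem 3.1, the resulting backfitting equations are nonsingular and their fitting matrices have norm at most one. Lemma 4 applies. ∎

**Proof of Proposition 2.1.** Divide each $\Omega_d$ into equal bins of length of order $\beta$, where $\beta/h\to0$ and $n\beta^2\to\infty$. Let $\Pi_d$ be the orthogonal projection onto vectors that are constant on the bins of $X_d$. The entries of $H_d$ are $C/(nh^2)$-Lipschitz in both design points, so $\|H_d-\Pi_dH_d\Pi_d\|\le C\beta/h$. Thus

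$$\|S_dS_{d'}\|\le C\|\Pi_d(I-J)\Pi_{d'}\|+o_p(1).$$

The norm on the right is that of the matrix with entries $(\hat p_{kl}-\hat p_{k\cdot}\hat p_{\cdot l})/(\hat p_{k\cdot}\hat p_{\cdot l})^{1/2}$, formed from the cell frequencies. The frequencies have total mean squared error at most $1/n$, and the marginal bin probabilities are at least $c\beta$. This matrix is therefore within $O_p(n^{-1/2}\beta^{-1})$ of its population version, whose norm is at most the maximal correlation.

For small $\rho_0$ we obtain $\|\mathcal N^2\|\le1/2$, so $M^{-1}=(I-\mathcal N)(I-\mathcal N^2)^{-1}$ is bounded. The submodels are treated in the same way. ∎

**Proof of Theorem 3.2.** Take $\tilde S_d$ from Lemma 5. Then $\tilde\delta_n\ge0$, which gives $\delta_n\ge-o_p(\sigma_n)$.

For $s\in[0,1]$ and integers $k\ge2$ we have $s\le k^2s(1-s)^2+4s^k$. Theorem 3.1(b) therefore yields

$$\|\tilde Q-\tilde F\|_F^2\le256\,\tilde\tau\le C\big(k^2\tilde\delta_n+\mathrm{tr}\,\tilde S_D^k\big),$$

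with $C$ independent of $k$. By Lemma 1, $h\,\mathrm{tr}\,\tilde S_D^k$ converges in probability to $(2\pi)^{-1}|\Omega_D|\int\hat L^k$. This limit tends to zero as $k\to\infty$, by Condition (C) and dominated convergence. Also $\tilde\delta_n^{1/2}\le\sigma_n^{-1/2}(\sigma_n+\tilde\delta_n)$. Hence $\|\tilde Q-\tilde F\|_F=o_p(\sigma_n+\tilde\delta_n)$. Lemma 3 and (A.3) complete the proof. ∎

**Proof of Theorem 3.3.** (a) Sufficiency follows from Lemmas 2 and 3.

For necessity, suppose that the Wilks phenomenon holds for one of the tests. By Theorem 3.2, $\arctan Z_n-\arctan T_n$ is bounded, and its negative part tends to zero in probability. Its mean also tends to zero, because $Z_n$ and $T_n$ have the same limit law. It follows that $Z_n-T_n=o_p(1)$, and so $\tilde\delta_n=o_p(h^{-1/2})$.

Let $\tilde\delta_n^{(d)}$ be the loss for the test of component $d$. When $D=2$, the two losses coincide. Under either hypothesis in (a), we therefore have $\tilde\delta_n^{(d)}=o_p(h^{-1/2})$ for all $d$.

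Fix $d\ne d'$ and write $\nu=\nu_{dd'}$. By Theorem 3.1(b) and (c),

$$\tilde\delta_n^{(d)}\ge2\,\mathrm{tr}\{\tilde S_d(I-\tilde S_d)^2\tilde S_{d'}\}.$$

Put $s_j=\hat L(h\xi_j)$. Adding the same bound with $d$ and $d'$ interchanged, and using Lemma 1, we get

$$\tilde\delta_n^{(d)}+\tilde\delta_n^{(d')}\ge\frac1{2\pi^2}\int s_1s_2\{(1-s_1)^2+(1-s_2)^2\}|\hat\nu(\xi)|^2\,d\xi+o_p(h^{-1/2}).$$

Choose $a>0$ such that $\hat L\ge1/2$ on $[-a,a]$. By Condition (C), the weight multiplying $|\hat\nu|^2$ is nonnegative everywhere. For each $\epsilon\in(0,1)$, it is bounded away from zero on $\{\epsilon a\le h|\xi|_\infty\le a\}$. Writing $\mathcal E(R)=\int_{|\xi|_\infty\le R}|\hat\nu|^2$, we obtain

$$\mathcal E(a/h)-\mathcal E(\epsilon a/h)\le C_\epsilon\big(\tilde\delta_n^{(d)}+\tilde\delta_n^{(d')}\big)+o_p(h^{-1/2}).\tag{A.4}$$

Take $\epsilon=1/4$. The left side is deterministic, so it is $o(h_n^{-1/2})$. Since $h_{n+1}/h_n\to1$, every large $R$ satisfies $a/2\le h_nR\le a$ for some $n$. Thus $\mathcal E(R)-\mathcal E(R/2)=o(R^{1/2})$. Summing over dyadic scales gives $\mathcal E(R)=o(R^{1/2})$.

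We return to $\Gamma$ by a standard device in the Fourier analysis of fractal measures (see Strichartz 1990):

$$\Theta(r)\equiv\iint e^{-|x-x'|^2/(2r^2)}\,d\nu\,d\nu=\frac{r^2}{2\pi}\int e^{-r^2|\xi|^2/2}|\hat\nu(\xi)|^2\,d\xi.$$

The weights defining $\nu$ are bounded above and below. Hence

$$\Gamma_{dd'}(r)\le C\Theta(r)\le Cr^2\sum_{j\ge0}e^{-4^j/8}\,\mathcal E(2^j/r)=o(r^{3/2}).\tag{A.5}$$

(b) The upper bound is Lemma 2. If $\Gamma(r)\asymp r^\kappa$, a dyadic decomposition in $|x-x'|$ gives $\Theta(r)\le Cr^\kappa$. Therefore

$$\mathcal E(R)\le CR^2\Theta(1/R)\le CR^{2-\kappa}.$$

For a large fixed $j_0$, the terms with $j>j_0$ in (A.5) then contribute at most $\Gamma(r)/2$. This yields $\mathcal E(R)\ge cR^{2-\kappa}$ for large $R$. Taking $\epsilon$ small in (A.4) gives $\tilde\delta_n\ge ch^{\kappa-2}$. The conclusions follow from (A.3) and Theorem 3.2. ∎

**Proof of Theorem 3.4.** Part (a) follows from Lemmas 2 and 3.

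For (b), put $c_0=1$ and $c_k=\rho|k|^{-1/4}$ for $k\ne0$. When $\rho\le1/2$, the sequence $(c_k)_{k\ge0}$ is convex and decreases to zero. Its cosine series is therefore the Fourier series of a probability density (Zygmund 1959, Chapter V). The maximal correlation of $X_1$ and $X_2$ is $\max_{k\ne0}c_k=\rho$, so Proposition 2.1 gives Condition (B) for small $\rho$. We also require $\rho\sup|\hat L|\le1/2$.

Let $\zeta'$ be an independent copy of $\zeta$. Comparison with a Fejér kernel shows that $\zeta-\zeta'$ is within $2r$ of an integer with probability at most $Cr\sum_{|k|\le1/r}c_k^2\le Cr^{1/2}$. Hence $\Gamma(r)=O(r^{3/2})$. By part (a), it remains to show that $\delta_n/(2\sigma_n)\to b$ in probability.

Put $s_k=\hat L(2\pi hk)$. Since $L$ is Lipschitz, $\sum k^2s_k^2\le Ch^{-3}$ and $\sum|s_k|\le C/h$. Periodizing $L_h$ changes $G_d[L]$ only in rows and columns near the endpoints. By the criterion in the proof of Lemma 1 and Poisson summation,

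$$S_d\approx\Big(n^{-1}\sum_{k\in\mathbb Z}s_ke^{2\pi\mathrm ik(X_{di}-X_{dj})}\Big)_{i,j}.$$

Choose $k_n$ with $k_n^2h^3\to\infty$ and $k_n^2/n\to0$. The term $k=0$ has rank one. The terms with $|k|>k_n$ have expected squared Frobenius norm at most $C(k_n^2h^3)^{-1}+C(nh^2)^{-1}$, which tends to zero.

Thus $S_d\approx\Phi_d\,\mathrm{diag}(s_k)\Phi_d^T$. Here the columns of $\Phi_d$ are $\sqrt{2/n}\cos2\pi kX_{di}$ and $\sqrt{2/n}\sin2\pi kX_{di}$ for $1\le k\le k_n$, and each $s_k$ is listed twice. For $\Phi=(\Phi_1,\Phi_2)$,

$$\Sigma\equiv E\,\Phi^T\Phi=\begin{pmatrix}I&\mathrm{diag}(c_k)\\ \mathrm{diag}(c_k)&I\end{pmatrix}\ge\tfrac12I,\qquad E\|\Phi^T\Phi-\Sigma\|_F^2\le Ck_n^2/n.$$

The matrix $\Psi=(\Psi_1,\Psi_2)=\Phi(\Phi^T\Phi)^{-1/2}\Sigma^{1/2}$ therefore satisfies $\Psi^T\Psi=\Sigma$ and $\|\Psi-\Phi\|_F=o_p(1)$. Set $\tilde S_d=\Psi_d\,\mathrm{diag}(s_k)\Psi_d^T$, so that $\tilde S_d\approx S_d$.

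The backfitting equations for $\tilde S_1,\tilde S_2$ split over orthogonal planes, two for each $k$. On such a plane, $\tilde S_d=s_kv_dv_d^T$, where $v_1,v_2$ are unit vectors with $v_1^Tv_2=c_k$. Solving (2.1) shows that $I-\tilde W$ has eigenvectors $v_1\pm v_2$ with eigenvalues $(1-s_k)/(1\pm c_ks_k)$. Since $|c_ks_k|\le1/2$, Lemma 4 applies, and

$$\begin{aligned}\tilde\delta_n&=2\sum_{k=1}^{k_n}(1-s_k)^2\{(1+c_ks_k)^{-2}+(1-c_ks_k)^{-2}-2\}\\&=12\rho^2\sum_{k=1}^{k_n}k^{-1/2}s_k^2(1-s_k)^2+O\{\log(1/h)\}.\end{aligned}$$

Because $|\hat L(t)|\le C/|t|$ and $k_nh\to\infty$, the last sum is asymptotic to

$$(2\pi h)^{-1/2}\int_0^\infty t^{-1/2}\hat L(t)^2\{1-\hat L(t)\}^2\,dt.$$

Dividing $\tilde\delta_n$ by $2\sigma_n=2\sqrt{2/h}\,\|L-\frac12L*L\|_2$ gives the limit $b$. ∎
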